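# Which Extended Bregman Divergence Makes a Given Kernel Transparent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Basu–Lindsay approach, data and model are smoothed by the same kernel, which is called transparent if the smoothing leaves the influence function at the model unchanged. Earlier work fixes the divergence and looks for such a kernel. We fix the kernel and solve for the divergence. Consider a smooth symmetric unimodal location model on the line, and a symmetric, strictly unimodal convolution kernel which thickens its tails. Under a regularity and moment condition, we show that for each exponent essentially one extended Bregman divergence with polynomially bounded influence function makes the kernel transparent.

For the $N(\theta,1)$ model and a Laplace, logistic or Student kernel of any bandwidth, this divergence has a redescending influence function and first order efficiency above $0.649$. With exponent one, its estimator has breakdown point $1/2$ and is unchanged by smoothing in every sample. For the Laplace kernel with bandwidth $h\le 1/2$, the efficiency is at least $(1-h^2)^{3/2}$. In the same model, no bounded symmetric unimodal convolution kernel with a moment of positive order is transparent for a GSB divergence with bounded influence function.

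**Keywords**— Extended Bregman divergence, GSB divergence, Basu–Lindsay approach, Transparent kernel, Krein–Rutman theorem, Breakdown point

## 1 Introduction

Minimum divergence estimation in a continuous model often needs a kernel estimate of the data density. Basu and Lindsay (1994) proposed applying the same kernel to the model, which gives consistency at a fixed bandwidth. The smoothing usually changes the influence function of the estimator. Kernels for which it does not are called transparent.

Few transparent kernels are known. Basu and Lindsay found them for the normal, Poisson and gamma models, for divergences that agree with the likelihood to first order. Al Mohamad (2018) comments on the difficulty of finding others. Ghosh and Basu (2017) carried the notion over to the $S$-divergences. Basak and Basu (2024) carried it to the generalized $S$-Bregman (GSB) family, a subfamily of the extended Bregman divergences of Basak and Basu (2022). Their example is again the Gaussian kernel for the normal model, at tuning parameters for which the influence function is unbounded. We know of no published example in the normal model with a bounded influence function.

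The extended Bregman class contains an arbitrary convex function, and this suggests reversing the problem. *Given the model and the kernel, for which divergence is the kernel transparent, and is that divergence robust?* The transparency condition is nonlinear in the kernel, but it is linear in the convex function. For symmetric location models it becomes an eigenvalue problem for a positive operator.

We prove existence and uniqueness for this problem under the assumptions of Theorem 1, and then study the solution. Table 1 shows the outcome for a normal mean. Only divergences whose influence function grows at most polynomially are counted, and those with the same influence function are identified.

**Table 1:** Divergences making a kernel transparent for the $N(\theta,1)$ model, at any bandwidth

| Kernel | Transparent divergence | Influence function |
|---|---|---|
| Bounded, symmetric, unimodal, compact support | none | – |
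| Gaussian | only the likelihood disparity | linear |
| Laplace, logistic, Student | exactly one, not in the GSB family | tends to zero |

Section 2 describes the divergences, and Section 3 turns transparency into an eigenvalue problem, which Section 4 solves. Robustness is treated in Section 5 and efficiency in Section 6. Section 7 works out the standard kernels, and Section 8 concludes.

## 2 The Extended Bregman Divergence and Its Weight Function

Let $k>0$, and let $\psi$ have a positive continuous second derivative on $(0,\infty)$. The extended Bregman divergence between densities $g$ and $f$ is
$$
D^{(k)}_\psi(g,f)=\int\left\{\psi(g^k)-\psi(f^k)-(g^k-f^k)\psi'(f^k)\right\}dx .
$$
The ordinary Bregman divergence has $k=1$. For a model $f_\theta$ with score $u_\theta$, the estimating equation is
$$
\int \frac{(g/f_\theta)^k-1}{k}\,\omega(f_\theta)\,u_\theta f_\theta\,dx=0,
\qquad \omega(t)=k^2t^{2k-1}\psi''(t^k). \tag{1}
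$$
We call $\omega$ the *weight* of the divergence. The influence function at the model depends on $(\psi,k)$ only through $\omega$. Conversely, each positive continuous $\omega$ and each $k>0$ determine $\psi$ up to an affine function, which does not affect the divergence. For $k=1$, Purkayastha and Basu (2020) use this correspondence to design divergences, and Dawid et al. (2016) discuss the robustness of the resulting location estimators.

The likelihood disparity has constant weight. The density power divergence (DPD) of Basu et al. (1998) and the $S$-divergence have weights proportional to $t^\alpha$. The GSB divergence, with $\alpha\ge-1$ and exponent $A=1+\lambda(1-\alpha)>0$, has
$$
\omega(t)=A^2\beta^2e^{\beta t^A}t^{2A-1}+(1+\alpha)t^\alpha. \tag{2}
$$
Only the values of $\omega$ on the range of the model densities enter (1). We therefore identify weights that are proportional on this range.

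## 3 The Estimation Scheme under Location Models

Let $f_\theta(y)=f(y-\theta)$ with $\theta\in\mathbb R$. The kernel is $W(x,y,h)=w(x-y)$, the bandwidth being absorbed in $w$. We write $Z$ for a variable with density $w$, $\varphi_s$ for the $N(0,s)$ density, and $\varphi=\varphi_1$. The letter $C$ denotes positive constants. We assume the following throughout.

1. The density $f$ is positive, even and twice continuously differentiable, with $f'<0$ on $(0,\infty)$ and $f''(0)<0$. It has moments of all orders.
2. The density $w$ is bounded, even and nonincreasing on $[0,\infty)$.

For $x,y\ge0$ put $q(y,x)=w(y-x)-w(y+x)$. This function is symmetric, satisfies $0\le q(y,x)\le w(y-x)$, and has $\int_0^\infty q(y,x)\,dx=\Pr(|Z|<y)$. For odd $\xi$ and $y\ge0$,
$$
E\,\xi(y+Z)=\int_0^\infty q(y,x)\xi(x)\,dx. \tag{3}
$$
Taking $\xi=f'$ shows that the smoothed density $f^*=f*w$ has a continuous derivative, negative on $(0,\infty)$. Also $f^*(0)<f(0)$. The relation
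$$
f(\tau(x))=f^*(x),\qquad x\ge0,
$$
thus defines a continuously differentiable map $\tau$ from $[0,\infty)$ onto some $[s_0,\infty)$, with $s_0>0$ and $\tau'>0$ on $(0,\infty)$. Our last assumption concerns this map.

3. The number $\kappa=\sup\tau'$ is finite, and $T=\tau(|Z|)$ has moments of all orders.

Define
$$
r=\limsup_{x\to\infty}\frac{\tau(x)}{x},\qquad r_1=\limsup_{x\to\infty}\tau'(x)\ \ge r .
$$
We say that the kernel *thickens the tails* of the model if $r<1$.

Let $u=-f'/f$ and $\tilde u=-(f^*)'/f^*$. Without smoothing, the weight $\omega$ has the estimating function $\chi=\omega(f)u$, which is odd and is positive on $(0,\infty)$. We call $\omega$ *tempered* if $\chi$ grows at most polynomially. This includes every weight with a bounded influence function.

With smoothing, the estimating function is $\chi^*(y)=E\{\omega(f^*)\tilde u\}(y+Z)$; compare Equation (23) of Basak and Basu (2024). Since $\omega(f^*)\tilde u=\chi(\tau)\tau'$ on $(0,\infty)$, Equation (3) gives $\chi^*=Q\chi$ on $[0,\infty)$, where
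$$
QF(y)=\int_0^\infty q(y,x)\,F(\tau(x))\,\tau'(x)\,dx. \tag{4}
$$
The two influence functions at $\theta=0$ are $\chi/\int\chi uf$ and $\chi^*/\int\chi^*uf$.

Condition (37) of Basak and Basu (2024), written for a general weight, requires $\chi^*=M\chi+L$. Oddness forces $L=0$. Hence $w$ is *transparent* for $\omega$ when
$$
Q\chi=M\chi\quad\text{for some } M>0. \tag{5}
$$
Equivalently, the two influence functions are equal.

We will also use the loss function and the Markov operator
$$
\rho(y)=\int_0^{|y|}\chi(t)\,dt,\qquad PF(y)=E\,F(\tau(|y+Z|)).
$$
Put $V_p(y)=(1+y)^p$ for $y,p\ge0$. From $\tau(|y+Z|)\le T+\kappa y$ and the reverse Fatou lemma,
$$
\limsup_{y\to\infty}\frac{PV_p(y)}{V_p(y)}\le r^p\qquad(\text{with } r^0=1). \tag{6}
$$

**Lemma 1.** *Under Assumptions 1–3, let $w$ be transparent for a tempered weight. Then*
$$
P\rho=M\rho+c,\qquad c=P\rho(0)>0. \tag{7}
$$
*For $k=1$, the smoothed and the unsmoothed criteria have the same minimizers in every sample, namely those of $\sum_i\rho(X_i-\theta)$.*

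*Proof.* The derivative of $x\mapsto\rho(\tau(|x|))$ is the odd extension of $\chi(\tau)\tau'$. By Assumption 3 and Fubini's theorem, $P\rho(y)-P\rho(0)=\int_0^{|y|}Q\chi$, which gives (7).

Let $k=1$, and normalize $\psi'(f(0))=0$. Then $-\psi'(f)=\rho$ and $-\psi'(f^*(x))=\rho(\tau(|x|))$. After the terms free of $\theta$ are dropped, the divergence is $-\int\psi'(f_\theta)g$. The unsmoothed criterion is therefore $n^{-1}\sum_i\rho(X_i-\theta)$, and the smoothed one is $n^{-1}\sum_iP\rho(X_i-\theta)$. Now apply (7). ∎

For the normal model, Assumption 3 and the value of $r$ can be read off from the kernel. We say that $w$ has *tail variance* $v\in[0,\infty]$ if $z^2/\{-2\log w(z)\}\to v$ as $z\to\infty$. A kernel with compact support has $v=0$.

**Lemma 2.** *Let $f=\varphi$, and let $w$ satisfy Assumption 2.*

*(a) We have $\tau'\le1$. Assumption 3 holds if $E|Z|^\varepsilon<\infty$ for some $\varepsilon>0$.*

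*(b) If $w\ge\varphi_s/C$ for some $s>0$, then $r\le(1+s)^{-1/2}<1$.*

*(c) If $w$ has tail variance $v$, then $\tau(x)/x\to(1+v)^{-1/2}$. If $v<\infty$, then $\tau'(x)$ has the same limit.*

*Proof.* (a) The first inequality is known for normal mixtures (Jiang and Zhang, 2009), and we include the short argument. Define $I$ by $I(\varphi(y))=y\varphi(y)$ for $y\ge0$. Then $I'(\varphi(y))=y-1/y$, so $I$ is concave. Jensen's inequality gives
$$
|(f^*)'(x)|\le E\,I(\varphi(x-Z))\le I(f^*(x))=|\varphi'(\tau(x))|,
$$
that is, $\tau'\le1$.

For $x\ge1$ we have $f^*(x)\ge w(x)\int_0^1\varphi$, so $\tau(x)^2\le C+2|\log w(x)|$. Monotonicity and the moment condition give $w(x)\le Cx^{-1-\varepsilon}$. Hence $\int w|\log w|^m<\infty$ for every $m$, and $T$ has all moments.

(b) This follows from $f^*\ge\varphi_{1+s}/C$.

(c) For $0<s<v$ we have $w\ge\varphi_s/C$, and for $s>v$ we have $w\le C\varphi_s$. Convolving these bounds with $\varphi$ gives the limit of $\tau(x)/x$. Next,
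$$
\tfrac12\{x^2-\tau(x)^2\}=\log E\,e^{xZ-Z^2/2}
$$
is convex and equals $\frac12(1-r^2)x^2+o(x^2)$. Compare its derivative at $x$ with its chords over $[(1-\varepsilon)x,x]$ and $[x,(1+\varepsilon)x]$, and let $\varepsilon\to0$. This gives $\tau\tau'/x\to r^2$, and so $\tau'\to r$ when $r>0$. ∎

## 4 Derivation of the Transparent Divergence

For $m\ge0$, let $E_m$ be the Banach space of continuous functions on $[0,\infty)$ with $\|F\|_m=\sup|F|/V_m<\infty$. Take a continuous cutoff $\zeta_R$ with values in $[0,1]$, equal to $1$ on $[0,R]$ and to $0$ beyond $R+1$. Let $Q_R$ be the operator (4) with the factor $\zeta_R(x)$ inserted, and put $Q^R=Q-Q_R$.

**Lemma 3.** *Under Assumptions 1–3, $Q$ is bounded on $E_m$. The operator $Q_R$ is compact, and the functions in its range vanish at $0$ and at $\infty$. Moreover,*
$$
\limsup_{R\to\infty}\|Q^R\|_m\le r_1r^m .
$$

*Proof.* Let $\|F\|_m\le1$. By (3), $Q_RF$ is the convolution of $w$ with an odd function supported in $[-R-1,R+1]$ and bounded independently of $F$. These convolutions vanish at $0$, are uniformly bounded, and tend to zero uniformly at infinity. They are equicontinuous because translation of $w$ is continuous in $L^1$. The Arzelà–Ascoli theorem gives compactness.

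For the remainder,
$$
|Q^RF(y)|\le\Big(\sup_{x\ge R}\tau'(x)\Big)\,E\big[\mathbf 1\{|y+Z|\ge R\}\,V_m(\tau(|y+Z|))\big].
$$
Given $\varepsilon>0$, (6) bounds the expectation by $(r^m+\varepsilon)V_m(y)$ for $y\ge Y$, once $Y$ is large. For $y\le Y$ it is at most $E[\mathbf 1\{|Z|\ge R-Y\}(1+T+\kappa Y)^m]$, which tends to zero as $R\to\infty$. This proves the norm bound. It also shows that $Q_RF\to QF$ locally uniformly, so $QF$ is continuous. ∎

The next lemma shows in particular that, to first order, smoothing replaces one extended Bregman divergence by another.

**Lemma 4.** *Under Assumptions 1–3, if $F\in E_m$ is positive on $(0,\infty)$, then $QF$ is the estimating function of a tempered weight.*

*Proof.* The function $QF$ is positive on $(0,\infty)$. So $\omega(f(y))=QF(y)/u(y)$ defines a positive continuous function on $(0,f(0))$. To extend it to $f(0)$ and beyond, it suffices to show that $QF(y)/y$ has a finite positive limit at $0$, as $u(y)/y$ does.

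Let $\xi=F(\tau)\tau'$, and let $\nu=-dw$, a finite nonzero measure on $(0,\infty)$. By Fubini's theorem,
$$
QF(y)=\int\nu(dt)\int_{|t-y|}^{t+y}\xi(x)\,dx .
$$
The inner integral divided by $y$ tends to $2\xi(t)$, and for $y\le1$ it is at most $C(1+\tau(t))^m$. Integration by parts and Assumption 3 show that this bound is $\nu$-integrable. Hence $QF(y)/y\to2\int\xi\,d\nu\in(0,\infty)$. ∎

We use the following extension of the Krein–Rutman theorem (Nussbaum, 1981). Let a bounded linear operator on a real Banach space preserve a closed cone whose span is dense. If its essential spectral radius is smaller than its spectral radius $M$, then $M$ is an eigenvalue of the operator and of its adjoint, with eigenvectors in the cone and in the dual cone respectively.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $w$ is strictly decreasing on $[0,\infty)$, and that $r<1$. Then $w$ is transparent for exactly one tempered weight, up to proportionality on $(0,f(0)]$.*

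*Let $\chi$ and $M$ be as in (5) for this weight, and let $\chi_0$ be the estimating function of any tempered weight. Then $M^{-n}Q^n\chi_0$ converges at a geometric rate to a positive multiple of $\chi$, in $E_m$ for all large $m$.*

*Proof.* Here $q>0$ on $(0,\infty)^2$, and $QF$ depends only on the values of $F$ on $(s_0,\infty)$. Consequently,
$$
F\ge0\text{ and }F\not\equiv0\text{ on }(s_0,\infty)\quad\Longrightarrow\quad QF>0\text{ on }(0,\infty). \tag{8}
$$

*Existence.* Take a nonzero continuous $F_0\ge0$ with compact support in $(s_0,\infty)$. By (8), $QF_0\ge\delta F_0$ for some $\delta>0$. So the spectral radius of $Q$ on every $E_m$ is at least $\delta$.

Fix any $m$ with $r_1r^m<\delta$, and then $R$ with $\|Q^R\|_m<\delta$. By Lemma 3, the essential spectral radius of $Q$ is smaller than its spectral radius $M$. Nussbaum's theorem gives a nonzero function $\chi\ge0$ and a nonzero positive functional $\ell$ with
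$$
Q\chi=M\chi,\qquad \ell Q=M\ell .
$$
The function $\chi$ cannot vanish identically on $(s_0,\infty)$, so it is positive on $(0,\infty)$ by (8). By Lemma 4 it comes from a tempered weight.

*Strict positivity of $\ell$.* Suppose $F\in E_m$ is positive on $(0,\infty)$ and $\ell(F)=0$. Every continuous function with compact support in $(0,\infty)$ is dominated by a multiple of $F$, so $\ell$ annihilates it. By uniform approximation, $\ell$ annihilates the range of $Q_R$. Then $M\ell=\ell Q^R$, which contradicts $\|Q^R\|_m<M$. Hence $\ell(F)>0$ for every such $F$.

*Eigenvalues of modulus $M$.* Let $F\ne0$ be complex valued, with $QF=zF$ and $|z|=M$. Then $G=Q|F|-M|F|$ is nonnegative, and $\ell(QG)=M\ell(G)=0$. By (8) and the strict positivity of $\ell$, $G$ vanishes on $(s_0,\infty)$.

Thus $|QF(y)|=Q|F|(y)$ for $y>s_0$. Since $q(y,x)\tau'(x)>0$, the function $F$ has constant argument on $(s_0,\infty)$, and we may take $F\ge0$ there. Now (8) gives $zF=QF>0$ on $(0,\infty)$. So $z=M$, and $F$ has no zero in $(0,\infty)$. Subtracting a multiple of $\chi$ creates such a zero, so $F$ is a multiple of $\chi$.

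*Uniqueness.* Given two tempered solutions of (5), take $m$ so large that both lie in $E_m$ and $r_1r^m<\delta$. Applying $\ell$ shows that both eigenvalues equal the spectral radius on $E_m$. The solutions are then proportional by the previous step. In particular, $M$ does not depend on $m$.

*Convergence.* The equation $(Q-M)F=\chi$ has no solution, because $\ell(\chi)>0$. So $M$ is algebraically simple. Outside the disc of radius $\|Q^R\|_m$, the spectrum consists of isolated eigenvalues of finite algebraic multiplicity. The spectrum other than $M$ therefore lies in a disc of radius smaller than $M$. It follows that $M^{-n}Q^n\chi_0\to\chi\,\ell(\chi_0)/\ell(\chi)$ geometrically. ∎

The transparent divergence can thus be computed by smoothing any tempered divergence repeatedly.

## 5 Influence Function and Breakdown Point

Let $Y_0=0$ and $Y_{n+1}=\tau(|Y_n+Z_{n+1}|)$, where the $Z_n$ are independent copies of $Z$. This Markov chain has transition operator $P$. We control it by a standard drift argument (Meyn and Tweedie, 1993).

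**Lemma 5.** *Suppose that Assumptions 1–3 hold and that either $r<1$ or $f=\varphi$. Then $n^{-1}\sum_{j<n}EV_m(Y_j)$ is bounded in $n$, for every $m\ge1$.*

*Proof.* It suffices to find $V\in\{V_m,V_{m+1}\}$ and $\varepsilon>0$ with
$$
PV\le V-\varepsilon V_m+C,
$$
and to sum this inequality along the chain. If $r<1$, then (6) allows $V=V_m$.

Let $f=\varphi$. Since $\tau'\le1$, the function $x-\tau(x)$ increases to a limit $d\le\infty$. We have $d>0$. Otherwise $f^*\le f$ everywhere, strictly at $0$, which is impossible for two continuous densities.

The increment $\Delta_y=\tau(|y+Z|)-y$ is at most $T$, and it tends to $Z-d$ as $y\to\infty$. Consider
$$
\frac{V_{m+1}(y+\Delta_y)-V_{m+1}(y)}{V_m(y)}=(1+y)\left\{\Big(1+\frac{\Delta_y}{1+y}\Big)^{m+1}-1\right\}.
$$
This expression is increasing in $\Delta_y$. It is therefore at most $(m+1)T(1+T)^m$, and its upper limit is at most $(m+1)(Z-d)$. If $d<\infty$, then $|Z|\le T+d$, so $EZ=0$. Whether or not $d$ is finite, the reverse Fatou lemma gives
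$$
\limsup_{y\to\infty}\frac{PV_{m+1}(y)-V_{m+1}(y)}{V_m(y)}\le-(m+1)d<0 .
$$
So $V=V_{m+1}$ works. ∎

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that either $r<1$ or $f=\varphi$. Let $w$ be transparent for a tempered weight, with constant $M$.*

*(a) We have $M<1$, and $\rho$ is unbounded.*

*(b) If $\tau(x)/x$ converges, then its limit $r$ is less than $1$, and*
$$
\lim_{y\to\infty}\frac{\log\rho(y)}{\log y}=\frac{\log M}{\log r},
$$
*where the right side is $0$ for $r=0$. In particular, the influence function is then unbounded if $M<r$.*

*(c) If $M>r_1$, then $\chi(y)\to0$ as $y\to\infty$.*

*Proof.* (a) By (7), $E\rho(Y_n)=c(1+M+\dots+M^{n-1})$. Since $\rho$ grows at most polynomially, Lemma 5 forces $M<1$.

If $\rho$ were bounded, letting $y\to\infty$ in (7) would give $\sup\rho=c/(1-M)=\lim E\rho(Y_n)$. As $\rho$ is strictly increasing on $[0,\infty)$, we would have $Y_n\to\infty$ in probability. This contradicts Lemma 5.

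(b) Suppose $r>0$, and take $0<s<r\le1$ and $M<M'<1$. By (7),
$$
M\rho(y)+c\ge\rho(sy)\Pr\{\tau(|y+Z|)\ge sy\}.
$$
The probability tends to $1$, and $\rho(y)\to\infty$. So $\rho(sy)\le M'\rho(y)$ for all large $y$. Iteration gives
$$
\liminf_{y\to\infty}\frac{\log\rho(y)}{\log y}\ge\frac{\log M'}{\log s}.
$$
Let $s\uparrow r$ and $M'\downarrow M$. If $r=1$, the bound tends to infinity, contrary to polynomial growth. So $r<1$, and the required lower bound holds. For $r=0$ the lower bound is trivial.

For the upper bound, take $p>0$ with $r^p<M$, and $m\ge p$ with $\rho\in E_m$. By (6), there are $M''<M$ and $Y$ such that $PV_p\le M''V_p$ and $PV_m\le M''V_m$ on $[Y,\infty)$. Choose $K$ with $\rho\le KV_p$ on $[0,Y]$, and put $D=\sup(\rho-KV_p)^+/V_m<\infty$. On $[Y,\infty)$,
$$
M\rho\le P\rho\le M''(KV_p+DV_m).
$$
Hence $D\le(M''/M)D$, so $D=0$ and $\rho=O(y^p)$. This proves the limit. If $M<r$, the limit exceeds $1$, so $\chi=\rho'$ is unbounded.

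(c) Take $m$ with $\chi\in E_m$. By Lemma 3, we can choose $R$ with $\|Q^R\|_0<M$ and $\|Q^R\|_m<M$. From $(M-Q^R)\chi=Q_R\chi$ we get
$$
\chi=\sum_{j\ge0}M^{-j-1}(Q^R)^jQ_R\chi
$$
in $E_m$. The series also converges in $E_0$, so $\chi$ is bounded. The reverse Fatou lemma applied to (5) now gives $M\limsup\chi\le r_1\limsup\chi$. Hence $\limsup\chi=0$. ∎

**Corollary 1.** *Let $f=\varphi$, and let $w$ satisfy Assumption 2 and have a moment of positive order.*

*(a) The kernel is not transparent for any GSB divergence with bounded influence function. In particular, it is not transparent for the weight $t^\alpha$ with $\alpha>0$.*

*(b) If $w$ has tail variance $0$, it is not transparent for any tempered weight.*

*(c) If $w$ is strictly decreasing on $[0,\infty)$ and has tail variance $v\in(0,\infty]$, it is transparent for exactly one tempered weight. When $v<\infty$, the influence function tends to zero if $M>(1+v)^{-1/2}$ and is unbounded if $M<(1+v)^{-1/2}$.*

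*Proof.* By (2), a GSB weight satisfies $\omega(t)\sim Ct^p$ as $t\to0$, for some real $p$. So $\chi(y)=y\,\omega(\varphi(y))$ is bounded only if $p>0$. In that case $\rho$ is bounded, which Theorem 2(a) excludes. Parts (b) and (c) follow from Lemma 2 and Theorems 1 and 2. ∎

Part (a) also holds for the $N(\mu,\sigma^2)$ model, with a matrix $M$ in the transparency condition. The scale component of the estimating function is even about $\mu$, so taking odd parts in the location row gives (5). Rescaling to $\sigma=1$ preserves the relation $\omega(t)\sim Ct^p$.

A transparent divergence thus cannot have a bounded loss in the setting of Theorem 2. Its loss can still grow slowly enough to give the highest breakdown point.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and that*
$$
\limsup_{x\to\infty}\frac{x\tau'(x)}{\tau(x)}<1. \tag{9}
$$
*Then $r=r_1=0$. If $w$ is transparent for a tempered weight, then $\chi(y)\to0$ and $y\chi(y)/\rho(y)\to0$ as $y\to\infty$. The estimator with $k=1$ stays bounded whenever fewer than half of the observations are replaced by arbitrary values.*

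*Proof.* Choose $\eta_1<1$ larger than the upper limit in (9). Then $\tau(x)=O(x^{\eta_1})$ and $\tau'(x)\to0$. So $r=r_1=0$, and Theorem 2 gives $\chi\to0$ and $\rho\to\infty$.

Choose $\varepsilon\in(0,1)$ with $\eta=\eta_1/(1-\varepsilon)<1$, and put $U(y)=\rho(y)/y$. Let $y$ be large, and suppose that $K,D\ge0$ satisfy $\chi\le KU+D$ on $[\tau((1-\varepsilon)y),\infty)$. Split the integral (4) for $Q\chi(y)$ at $x=(1-\varepsilon)y$.

The lower part is at most $w(\varepsilon y)\rho(\tau(y))\le w(\varepsilon y)\rho(y)$. On the upper part, $\tau'(x)\le M/2$ and $U(\tau(x))\tau'(x)\le\eta\,\rho(\tau(x))/y$. So the upper part is at most $K\eta\,P\rho(y)/y+DM/2$. By (5) and (7),
$$
\chi(y)\le\left\{\frac{y\,w(\varepsilon y)}{M}+K\eta\Big(1+\frac{c}{M\rho(y)}\Big)\right\}U(y)+\frac D2. \tag{10}
$$
How large $y$ must be does not depend on $K$ or $D$.

Since $w$ is monotone and integrable, $y\,w(\varepsilon y)\to0$. Fix $Y>s_0$ such that, for $y\ge Y$, (10) applies and the expression in braces is at most $K$ for all $K\ge1$. Take $K\ge1$ with $\chi\le KU$ on $[s_0,Y]$, and let
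$$
D=\sup_{y\ge s_0}\{\chi(y)-KU(y)\}^+<\infty .
$$
Then (10) gives $D\le D/2$, so $D=0$. Thus $K_0=\limsup\chi/U$ is finite. Applying (10) with any $K>K_0$ and $D=0$ gives $K_0\le\eta K$. Hence $K_0=0$, which is the second limit.

The last step adapts an argument of Huber (1984). Since $U'=(\chi-U)/y$, the function $U$ is eventually decreasing, so $\rho$ is subadditive for large arguments. As $\rho$ is also Lipschitz,
$$
\rho(a+b)\le\rho(a)+\rho(b)+C\qquad\text{for all real }a,b.
$$
Let $j<n/2$ of the observations be replaced. The difference $\rho(x_i-\theta)-\rho(x_i)$ is at least $-\rho(\theta)-C$ for a replaced point. For a retained point it is at least $\rho(\theta)-2\rho(x_i)-C$. Hence
$$
\sum_i\{\rho(x_i-\theta)-\rho(x_i)\}\ge(n-2j)\rho(\theta)-C',
$$
where $C'$ does not depend on the replacements. The left side is nonpositive at a minimizer, and $\rho$ is unbounded. So the minimizers stay bounded. ∎

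## 6 Efficiency under the Normal Model

Let $f=\varphi$. By first order efficiency we mean the reciprocal of the variance of the influence function,
$$
\mathrm{eff}=\Big(\int\chi(y)\,y\,\varphi(y)\,dy\Big)^2\Big/\int\chi^2\varphi .
$$

Suppose that $w=E\varphi_S$ for a random variance $S>0$, and that $w$ is bounded and has a moment of positive order. Such a kernel is strictly decreasing on $[0,\infty)$ and dominates a multiple of some $\varphi_s$. By Lemma 2, Theorem 1 applies.

Put $\Lambda=1/(1+S)$. Let $E_x$ and $\mathrm{Var}_x$ refer to the law of $\Lambda$ reweighted by $\Lambda^{1/2}e^{-\Lambda x^2/2}$, and write $\bar\Lambda(x)=E_x\Lambda$. Differentiating $f^*=E\varphi_{1+S}$ gives
$$
\tau(x)\tau'(x)=\tilde u(x)=x\bar\Lambda(x),\qquad \bar\Lambda'(x)=-x\,\mathrm{Var}_x\Lambda. \tag{11}
$$
Define
$$
\alpha_w=\sup_{x\ge0}\frac{\mathrm{Var}_x\Lambda}{\bar\Lambda(x)\{1-\bar\Lambda(x)\}}.
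$$
Since $0<\Lambda<1$, we have $\alpha_w\le1$. The next theorem places the transparent divergence between the likelihood disparity and the DPD with parameter $\alpha_w$.

**Theorem 4.** *Let $f=\varphi$, and let $w=E\varphi_S$ be bounded and have a moment of positive order. On $(0,\varphi(0)]$, its tempered transparent weight $\omega(t)$ is nondecreasing and $t^{-\alpha_w}\omega(t)$ is nonincreasing. Moreover,*
$$
\mathrm{eff}\ge\left\{1-\Big(\frac{\alpha_w}{1+\alpha_w}\Big)^2\right\}^{3/2}\ge\Big(\frac34\Big)^{3/2}>0.649 .
$$
*Finally, $M\ge E(1+S+S')^{-3/2}$, where $S'$ is an independent copy of $S$.*

*Proof.* Write $\alpha=\alpha_w$. Let $\mathcal B$ be the set of functions $a$ on $[0,\infty)$ such that $a(0)=1$, $a$ is nonincreasing, and $a(y)e^{\alpha y^2/2}$ is nondecreasing. It is convex. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence.

For $s,y>0$, define
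$$
\mu_{s,y}(dx)=\frac xy\{\varphi_s(y-x)-\varphi_s(y+x)\}\,dx,\qquad x>0,
$$
and let $\mu_{s,0}$ be the limit as $y\to0$. By (3), these are probability measures. Their densities are proportional to $x\varphi_s(x)\sinh(xy/s)$. They have a monotone likelihood ratio in $y$, because $t\coth t$ is increasing. A Gaussian integral gives, for $\gamma\ge0$,
$$
\int e^{-\gamma x^2/2}\mu_{s,y}(dx)=(1+\gamma s)^{-3/2}\exp\Big\{-\frac{\gamma y^2}{2(1+\gamma s)}\Big\}. \tag{12}
$$

Let $a\in\mathcal B$ and $\chi(y)=ya(y)$. By (4) and (11), $Q\chi(y)=y\hat a(y)$, where
$$
\hat a(y)=E\int b\,d\mu_{S,y},\qquad b=a(\tau)\bar\Lambda\in(0,1].
$$
We claim that $\hat a/\hat a(0)\in\mathcal B$. The function $b$ is nonincreasing, so $\hat a$ is nonincreasing by the monotone likelihood ratio. Next,
$$
b(x)e^{\alpha x^2/2}=\big\{a(\tau)e^{\alpha\tau^2/2}\big\}\big\{\bar\Lambda\,e^{\alpha(x^2-\tau^2)/2}\big\}.
$$
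The first factor is nondecreasing. By (11), the second has logarithmic derivative
$$
x\left\{\alpha(1-\bar\Lambda)-\mathrm{Var}_x\Lambda/\bar\Lambda\right\}\ge0 .
$$
So $b=\tilde b\,e^{-\alpha x^2/2}$ with $\tilde b$ nondecreasing.

Reweighting $\mu_{s,y}$ by $e^{-\alpha x^2/2}$ preserves the monotone likelihood ratio. Therefore $\int b\,d\mu_{s,y}$ is a nondecreasing function of $y$ multiplied by (12) with $\gamma=\alpha$. It follows that $e^{\alpha y^2/2}\int b\,d\mu_{s,y}$ is nondecreasing. Averaging over $S$ proves the claim.

The map $a\mapsto\hat a/\hat a(0)$ is continuous on $\mathcal B$, by dominated convergence and equicontinuity. By the Schauder–Tychonoff theorem it has a fixed point $a$. Then $\omega(\varphi(y))=a(y)$ defines a tempered transparent weight with $M=\hat a(0)$, and it is the only one by Theorem 1. The two monotonicity properties of $\omega$ restate that $a\in\mathcal B$.

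For the efficiency, let $\mu$ be the probability measure $2y^2\varphi(y)\,dy$ on $(0,\infty)$. Let $p$ and $p_1$ be the multiples of $a$ and of $e^{-\alpha y^2/2}$ with $\mu$-mean one. Then $\mathrm{eff}=1/\mu(p^2)$. Both $p$ and $p_1/p$ are nonincreasing, so they have nonnegative covariance under $p\,d\mu$. That is, $\mu(p^2)\le\mu(pp_1)$. By the Cauchy–Schwarz inequality,
$$
\mu(p^2)\le\mu(p_1^2)=\frac{(1+\alpha)^3}{(1+2\alpha)^{3/2}},
$$
which is the stated bound.

Finally, $a(y)\ge e^{-y^2/2}$. With $\Lambda'=1/(1+S')$, this gives
$$
b(x)\ge\sqrt{2\pi}\,f^*(x)\bar\Lambda(x)=E\big[\Lambda'^{\,3/2}e^{-\Lambda'x^2/2}\big].
$$
Using (12) at $y=0$, we get $M=\hat a(0)\ge E(1+S+S')^{-3/2}$. ∎

**Corollary 2.** *For $f=\varphi$ and the Laplace kernel $w(z)=(2h)^{-1}e^{-|z|/h}$ with $h\le1/2$, the tempered transparent weight has $\mathrm{eff}\ge(1-h^2)^{3/2}$.*

*Proof.* Here $S$ is exponential with mean $2h^2$. Under $E_x$, the variable $\Lambda$ has density proportional to $e^{-H}$ on $(0,1)$, where
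$$
H(l)=\frac32\log l+\frac{x^2l}{2}+\frac1{2h^2l},\qquad H''(l)\ge\frac{h^{-2}-3/2}{l^2}>0 .
$$
The Brascamp–Lieb (1976) inequality bounds the variance of such a law by the mean of $1/H''$. Thus $(h^{-2}-3/2)\mathrm{Var}_x\Lambda\le E_x\Lambda^2$, and so
$$
\sqrt{\mathrm{Var}_x\Lambda}\le(h^{-2}-5/2)^{-1/2}\,\bar\Lambda .
$$
A nonnegative variable with a log-concave density has standard deviation at most its mean (Karlin et al., 1961). Applied to $1-\Lambda$, this gives $\sqrt{\mathrm{Var}_x\Lambda}\le1-\bar\Lambda$. Multiplying the two bounds,
$$
\alpha_w\le\frac{h}{\sqrt{1-5h^2/2}}\le\frac h{1-h}\qquad\text{for }h\le\tfrac12 .
$$
So $\alpha_w/(1+\alpha_w)\le h$, and Theorem 4 applies. ∎

## 7 Some Standard Kernels

The model is $N(\theta,1)$ unless stated otherwise. The Laplace, logistic and Student densities are normal scale mixtures (Andrews and Mallows, 1974), so Theorem 4 covers all three.

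**Example 1 (Gaussian kernel).** Let $w=\varphi_{h^2}$. The constant weight is transparent, as Basu and Lindsay (1994) found, with $M=1/(1+h^2)=r^2$. By Theorem 1, no other tempered weight is. Equation (12) shows that smoothing sends the weight $t^\alpha$, $\alpha>0$, to a multiple of $t^{\alpha'}$ with $\alpha'=\alpha/\{1+(1+\alpha)h^2\}$. Repeated smoothing therefore drives $\alpha$ to zero geometrically, in agreement with Theorem 1.

**Example 2 (Compact support).** The uniform, triangular and Epanechnikov kernels have tail variance $0$. By Corollary 1(b), none of them is transparent for any tempered weight.

**Example 3 (Laplace and logistic kernels).** With scale parameter $h$, both kernels satisfy $|w'/w|\le1/h$ and $-w'(z)/w(z)\to1/h$. Let $N$ be standard normal. By dominated convergence,
$$
\frac{f^*(x)}{w(x)}\to Ee^{N/h},\qquad -\frac{(f^*)'(x)}{w(x)}\to\frac1h\,Ee^{N/h}.
$$
Hence $\tau\tau'\to1/h$ and $\tau^2\sim2x/h$, so $x\tau'/\tau\to1/2$.

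Theorems 1, 3 and 4 thus apply at every bandwidth. There is a unique tempered transparent weight. Its influence function tends to zero, its efficiency exceeds $0.649$, and its estimator with $k=1$ has breakdown point $1/2$. By Corollary 1(a), it is not a GSB weight. For the Laplace kernel with $h\le0.18$, Corollary 2 gives an efficiency above $0.95$.

**Example 4 (Student kernels).** Let $f$ be any log-concave density satisfying Assumption 1, and let $X$ have density $f$. Let $w$ be a Student density with $\nu>0$ degrees of freedom and any scale. For $x\ge1$,
$$
f^*(x)\ge w(x)\Pr(0\le X\le1),\qquad x\,|w'(x-X)|\le C\,w(x)(1+|X|)^{\nu+2}.
$$
So $x\tilde u(x)$ is bounded. By log-concavity, $\tau'=\tilde u/u(\tau)\le\tilde u/u(s_0)$. Hence $x\tau'(x)$ is bounded and $\tau(x)=O(\log x)$.

Assumption 3 and condition (9) follow. The conclusions of Theorems 1 and 3 therefore hold for every such model, including the normal and the logistic.

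**Example 5 (A mixture of two Gaussian kernels).** Let $w=0.9\,\varphi_{0.1}+0.1\,\varphi_4$, which has tail variance $4$. Theorem 4 gives
$$
M\ge0.81\,(1.2)^{-3/2}>0.61>5^{-1/2}.
$$
By Corollary 1(c), the influence function tends to zero. Together with Example 1, this shows that both cases of that corollary occur.

## 8 Conclusion

Under the conditions of Theorem 1, a location model and a kernel single out one tempered weight whose influence function is unaffected by smoothing. For a normal mean, standard heavy-tailed kernels lead to an estimator that is transparent and has a redescending influence function and breakdown point $1/2$. With a Laplace kernel, its first order efficiency can be made arbitrarily close to one. These divergences belong to the extended Bregman class but not to the GSB family.

For $k\ne1$, our results concern the influence function at the model, and equality of the estimators in finite samples is proved only for $k=1$. We have not decided whether the influence function is bounded in the borderline case $M=r$. The existence results treat the scale as known, and joint transparency for location and scale within the full extended Bregman class is left open.
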